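\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\bX{\mathbf X} \def\bD{\mathbf D} \def\bA{\mathbf A} \def\bZ{\mathbf Z} \def\bY{\mathbf Y}
\def\E{\mathbb E} \def\R{\mathbb R} \def\D{{\rm D}} \def\Hel{{\rm H}} \def\pen{{\rm pen}}
\def\cS{\mathcal S} \def\cX{\mathcal X} \def\cF{\mathcal F} \def\cR{\mathcal R} \def\cG{\mathcal G}
\def\Xmax{{\rm X}_{\rm max}} \def\Xmin{{\rm X}_{\rm min}} \def\Amax{{\rm A}_{\rm max}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}

\title{The Price of Convexity in Noisy Matrix Completion\\ under Sparse Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurately a matrix can be completed by maximum likelihood with a convex penalty, when the penalty may be any convex function fixed in advance. The matrix has $N$ entries, of which about $m$ are observed with noise. It is a product of two unknown factors, one of them sparse, with $d$ parameters in all. Combinatorial penalties are known to attain a per-element error of order $d/m$. For Gaussian and Laplace noise we construct a convex penalty that does the same. For one-bit observations with the logistic link this is impossible, and we determine the loss. If the entries are bounded by $\Xmax$, the error of the best convex penalty is
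\[
\frac dm\cdot\max\Big\{1,\ \min\Big\{e^{\Xmax},\ \Big(\frac{m^2}{Nd}\Big)^{1/3}\Big\}\Big\},
\]
up to factors polynomial in $\Xmax$ and $\log N$. The result includes ordinary low-rank matrices. For densely sampled $n\times n$ matrices of rank one with $\Xmax=\log n$, the optimal error is $n^{-1}$, the best convex guarantee known to us was $n^{-1/2}$, and the best possible convex rate is $n^{-2/3}$.
\end{abstract}

\begin{IEEEkeywords}
Penalized maximum likelihood, convex regularization, one-bit matrix completion, minimax rates.
\end{IEEEkeywords}

\section{Introduction}

Much of the theory of matrix completion concerns one kind of estimator. Given noisy observations of an $n_1\times n_2$ matrix $\bX^*$ at about $m$ random locations, one minimizes a negative log-likelihood plus a convex penalty. For matrices of rank $r$ the penalty is usually the nuclear norm. Under additive noise the resulting per-element error is of order $r(n_1+n_2)/m$, up to a logarithm \cite{KLT}.

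Many applications have more structure than low rank. In dictionary-based inpainting, subspace clustering and learning analytics \cite{Lan}, one has $\bX^*=\bD^*\bA^*$ with $\bA^*$ sparse. Soni, Jain, Haupt and Gonella \cite{SJHG} showed that $\ell_0$-penalized maximum likelihood then has error of order $d/m$, up to a logarithm, where $d=n_1r+\|\bA^*\|_0$. Their estimator is nonconvex, and they asked whether a convex penalty could replace it under entry-wise sampling and general likelihoods.

They also noted a discrepancy for one-bit data. Their bound is proportional to $d/m$, while the bound of Davenport et al.\ \cite{DPBW} for a convex method is proportional to $\sqrt{d/m}$. Later work obtained the rate $d/m$ for nuclear norm penalization of low-rank matrices \cite{KLMS}. For the logistic link, however, its constant is exponential in the bound $\Xmax$ on the entries. In Hellinger distance the nonconvex estimator needs no such factor. Is the difference due to the analysis, to the nuclear norm, or to convexity itself?

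\subsection{Our Contributions}

We answer both questions by optimizing over all convex penalties. Write $N=n_1n_2$. Our main result, Theorem~\ref{thm:main}, finds the smallest worst-case squared Hellinger error that a convex penalty can attain in logistic one-bit completion. Up to factors polynomial in $\Xmax$ and $\log N$, there are three regimes.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Number of observations & Best estimator & Best convex penalty\\ \hline\hline
$m\le\sqrt{Nd}$ & $d/m$ & $d/m$\\ \hline
$\sqrt{Nd}\le m\le e^{3\Xmax/2}\sqrt{Nd}$ & $d/m$ & $\big(d^2/(Nm)\big)^{1/3}$\\ \hline
$m\ge e^{3\Xmax/2}\sqrt{Nd}$ & $d/m$ & $e^{\Xmax}d/m$\\ \hline
\end{tabular}
\end{center}

Thus the exponential factor is a cost of convexity itself, and it is present already at rank one. The square-root rate is not such a cost. A suitable convex penalty attains at least the rate $(d/m)^{2/3}$ with no exponential factor.

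The last row uses a general oracle inequality, Theorem~\ref{thm:general}, which holds for any finite class of candidates and a broad family of log-concave likelihoods. It also shows that under Gaussian or Laplace noise a convex penalty attains the sparse factor rate of \cite{SJHG} at every sampling rate.

These results are statistical. Our penalties are values of exponentially large linear programs, and we do not claim that they can be evaluated efficiently.

\subsection{Connections with Existing Works}

Minimax lower bounds for sparse factor completion appear in \cite{SH,KLTZ}. The closest convex proposal is the atomic norm of Richard, Obozinski and Vert \cite{ROV}. They prove slow denoising rates and bound the statistical dimension at matrices of rank one, but do not treat missing entries. For one-bit data, convex methods based on the nuclear norm and the max-norm are analyzed in \cite{DPBW,CZ,KLMS}.

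Lower bounds for families of penalties are known for combinations of norms \cite{OJFEH} and for separable penalties \cite{ZWJ}. General convex penalties are treated in \cite{CM,TYR}, for linear regression with proportional dimensions. The best convex penalty for noiseless recovery is studied in \cite{TGV}. The exponent $2/3$ also arises in \cite{HKL}, for one-dimensional logistic regression with arbitrary data. That obstruction applies to every proper learner. Here the model is well specified, and a nonconvex penalized likelihood estimator attains the fast rate.

Our proofs borrow several ideas. Chandrasekaran et al.\ \cite{CRPW} showed that a normal cone of large Gaussian measure implies accurate recovery, and applied this to vertex-transitive polytopes. We replace the symmetry by the prices of semi-discrete optimal transport \cite{AHA}. We replace Gaussian isoperimetry by a variant of Maurey's convex infimum-convolution inequality \cite{Maurey}. Our one-bit penalty imitates the data-dependent linear term of $Q$-aggregation \cite{LR}. One step is a version of the optimistic rates of \cite{SST}, and the lower bound is in the spirit of constrained risk inequalities \cite{BL}.

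\subsection{Outline}

Section~\ref{sec:prob} states the problem and the general oracle inequality. Section~\ref{sec:models} applies it to Gaussian, Laplace and Poisson observations. Section~\ref{sec:bit} gives the sharp result for one-bit observations, and Section~\ref{sec:disc} discusses its scope. Proofs are in the appendix.

\subsection{Preliminaries}

We put $n=\max\{n_1,n_2\}$ and assume $n\ge2$. Entries are indexed by a single $i\in[N]$, and $\|\cdot\|_{\max}$ is the largest absolute entry. Scalar functions and inequalities act on matrices entry-wise. Logarithms are natural, and $c,C$ are positive absolute constants. For numbers or matrices $u^1,\dots,u^J$ and a probability vector $\theta$, we write $u^\theta=\sum_j\theta_ju^j$.

For a family of densities $p_x$, let $\D(x\|x')$ be the Kullback--Leibler divergence and let $\Hel^2(x,x')=\int(\sqrt{p_x}-\sqrt{p_{x'}})^2$. Then $\Hel$ is a metric and $\Hel^2\le\min\{2,\D\}$. For matrix arguments, $\D$ and $\Hel^2$ denote sums over all entries.

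We write $U\preceq U'$ if $\E g(U)\le\E g(U')$ for every convex $g$. For vectors with independent coordinates, this can be checked one coordinate at a time. For symmetric real variables it holds if $\E(|U|-t)_+\le\E(|U'|-t)_+$ for all $t\ge0$. The symbols $\epsilon_i$ denote independent random signs, and $\zeta_i$ denote independent variables with density $e^{-|z|}/2$.

\section{Problem Statement, Approach, and a General Recovery Result}\label{sec:prob}

The entries of $\bX^*$ lie in a known compact interval $I$. Each location belongs to the sample set $\cS$ independently with probability $\gamma=m/N$, and $\delta_i$ is the indicator of $i\in\cS$. For $i\in\cS$ we observe independent variables $Y_i\sim p_{X_i^*}$. With $\ell(y,x)=-\log p_x(y)$, we consider estimators
\begin{equation}\label{eq:est}
\widehat\bX\in\arg\min_{\bZ\in I^N}\Big\{\sum_{i\in\cS}\ell(Y_i,Z_i)+\Omega(\bZ)\Big\}.
\end{equation}
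A \emph{convex penalty} is a proper, lower semicontinuous convex function $\Omega:I^N\to\R\cup\{+\infty\}$. It may depend on the model, the likelihood and $m$, but not on $\cS$ or the observations. This covers nuclear norm, max-norm and atomic norm methods with an entry-wise bound, in penalized or constrained form. All our bounds hold for every choice of minimizer.

For $r\le n_2$ and $\Amax\le n$, the sparse factor class is
\[
\cF(r,s)=\big\{\bD\bA\in I^N:\ \bD\in\R^{n_1\times r},\ \bA\in\R^{r\times n_2},\ \|\bD\|_{\max}\le1,\ \|\bA\|_{\max}\le\Amax,\ \|\bA\|_0\le s\big\}.
\]

We call the likelihood \emph{$(b,\kappa)$-regular}, for $b,\kappa>0$, if $\ell(y,\cdot)$ is convex and there is a function $\Lambda\geq0$ such that, for all $x,x'\in I$,
\begin{equation}\label{eq:reg}
|\ell(y,x)-\ell(y,x')|\le\Lambda(y)|x-x'|,\qquad \E_{Y\sim p_x}e^{\Lambda(Y)/b}\le e,\qquad \D(x\|x')\ge\kappa(x-x')^2 .
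\end{equation}
Our first result is a convex counterpart of the key lemma of \cite{SJHG}. It is proved in Appendix~\ref{a:general}.

\begin{thm}\label{thm:general}
Let $\cX\subset I^N$ be finite, and let $\sum_{\bX\in\cX}e^{-\pen(\bX)}\le1$. There is a convex penalty $\Omega_0$, depending only on $\cX$, $\pen$ and $\gamma$, with the following property. For every $(b,\kappa)$-regular likelihood and every $\bX^*\in I^N$, the estimator \eqref{eq:est} with $\Omega=8b\,\Omega_0$ satisfies
\[
\frac{\E\,\D(\bX^*\|\widehat\bX)}{N}\le\min_{\bX\in\cX}\Big\{\frac{3\,\D(\bX^*\|\bX)}{N}+\frac{640\,b^2}{\kappa}\cdot\frac{\pen(\bX)}{m}\Big\}.
\]
\end{thm}

To build $\Omega_0$ we assign a price to each candidate. The prices are chosen so that, against a sparse matrix of pure noise, each $\bX$ maximizes correlation minus price with probability at least $e^{-\pen(\bX)}$. The penalty is the convex envelope of these prices.

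\section{Implications for Specific Noise Models}\label{sec:models}

Throughout this section $\Xmax\ge1$, $\bX^*\in\cF(r,s)$ and $d=n_1r+s$. We apply Theorem~\ref{thm:general} to a discretization of the factors. The resulting penalty does not depend on $s$. Proofs are in Appendix~\ref{a:cors}.

\subsection{Additive Gaussian Noise}

\begin{cor}\label{cor:gauss}
Let $I=[-\Xmax,\Xmax]$ and $p_x=\mathcal N(x,\sigma^2)$. There is a convex penalty for which
\[
\frac{\E\|\widehat\bX-\bX^*\|_F^2}{N}\le C(\sigma+\Xmax)^2\,\frac{d\log n}{m}.
\]
\end{cor}
This is the bound that \cite{SJHG} obtains with the $\ell_0$ penalty. No incoherence or conditioning of the factors is assumed.

\subsection{Additive Laplace Noise}

\begin{cor}
Let $I=[-\Xmax,\Xmax]$ and $p_x(y)=\frac\tau2e^{-\tau|y-x|}$. There is a convex penalty for which
\[
\frac{\E\|\widehat\bX-\bX^*\|_F^2}{N}\le C\Big(\frac1\tau+\Xmax\Big)^2\,\frac{d\log n}{m}.
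\]
\end{cor}
The additional factor $\tau\Xmax$ in the corresponding bound of \cite{SJHG} does not appear.

\subsection{Poisson-distributed Observations}

\begin{cor}\label{cor:poi}
Let $I=[\Xmin,\Xmax]$ with $\Xmin>0$, and let $p_x$ be Poisson with mean $x$. There is a convex penalty for which
\[
\frac{\E\|\widehat\bX-\bX^*\|_F^2}{N}\le C\,\frac{\Xmax^4}{\Xmin^2}\,\frac{d\log n}{m}.
\]
\end{cor}
The dependence on $d$ and $m$ matches \cite{SJHG}, but the leading factor is larger by $\Xmax/\Xmin$. Unlike the previous two models, this one has a noise level that varies with the entry. The next section shows, for one-bit data, that such variation can make convexity costly.

\section{The Sharp Rate for One-bit Observations}\label{sec:bit}

Let $I=[-\Xmax,\Xmax]$, and let $p_x$ be Bernoulli with mean $F(x)=1/(1+e^{-x})$. The risk of an estimator is
\[
\sup_{\bX^*\in\cF(r,s)}\frac{\E\,\Hel^2(\bX^*,\widehat\bX)}{N}.
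\]
Let $\cR^*$ be its infimum over all estimators. Let $\cR^{\rm cvx}$ be its infimum over estimators \eqref{eq:est} with a convex penalty.

\begin{thm}\label{thm:main}
Suppose that $2\le\Xmax\le\Amax$ and $n_2\le s\le rn_2$. Put $d=n_1r+s$, let $2d\le m\le N$, and define
\[
\Pi=\max\Big\{1,\ \min\Big\{e^{\Xmax},\ \Big(\frac{m^2}{Nd}\Big)^{1/3}\Big\}\Big\}.
\]
Then
\begin{equation}\label{eq:main}
\frac{c}{\Xmax^3}\cdot\Pi\,\frac dm\ \le\ \cR^{\rm cvx}\ \le\ \Xmax^{C}(\log n)^3\cdot\Pi\,\frac dm .
\end{equation}
In comparison, $c\,d/m\le\cR^*\le C\,\Xmax(\log n)\,d/m$.
\end{thm}

The upper bound on $\cR^*$ comes from \cite{SJHG}, and the lower bound on $\cR^*$ is standard. The new statement is \eqref{eq:main}, whose proof is completed in Appendices~\ref{a:upper} and~\ref{a:lower}.

When $s=rn_2$, the class consists of all matrices of rank at most $r$ with entries in $I$. Indeed, expressing the rows in a basis of rows of maximal volume gives coefficients of magnitude at most one. The theorem therefore includes low-rank one-bit completion.

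The mechanism of the lower bound is as follows. Split the matrix into groups, each made of about $d$ blocks with about $B$ observations per block. Suppose the truth is zero. The estimator may follow the noise on the observed entries of every group, at a cost of order $\gamma/B$. Otherwise it suppresses the noise in some group, which requires a slope of order $1/\sqrt B$ per observed entry. By convexity, this slope persists when the entries of that group are near $\pm\Xmax$. There the likelihood is almost flat, so the fitted probability of the unlikely outcome is about $1/\sqrt B$. This costs $d\sqrt B/m$, provided $\sqrt B\ll e^{\Xmax}$. Balancing the two costs gives $\Pi$.

The term $e^{\Xmax}$ is attained by Theorem~\ref{thm:general}. The other two regimes require a different penalty, which again exists for every finite class.

\begin{thm}\label{thm:bit}
Let $\Xmax\ge2$, let $\cX\subset I^N$ be finite, and put $L=\log(2|\cX|)$. There is a convex penalty such that, for every $\bX^*\in\cX$,
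\[
\frac{\E\,\Hel^2(\bX^*,\widehat\bX)}{N}\le\Xmax^C\Big\{\frac{L\log^2(2N)}{m}+\gamma^{1/3}\Big(\frac Lm\Big)^{2/3}\Big\}.
\]
\end{thm}

The proof, in Appendix~\ref{a:bit}, makes deliberate use of overfitting. Each candidate is enlarged to a thin box, whose width is of order $\eta$ and is greatest at the entries with the largest noise variance. The fit moves to the edge of the box at every observed entry. This creates a data-dependent reward for candidates whose noise variances are correct. Transport prices then distinguish among candidates with similar variances. The overfitting costs $\gamma\eta^2$, and the remaining error is about $L/(m\eta)$.

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Extensions to Other Data Models}

Theorems~\ref{thm:general} and~\ref{thm:bit} use no matrix structure. After discretization they apply to tensors, nonnegative factorizations and products of several sparse factors.

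\subsection{Scope of the Lower Bound}

The lower bound concerns the form \eqref{eq:est}, including its entry-wise constraint. It does not cover penalties or tuning parameters chosen from the data, post-processing of the estimate, or other losses. In particular it does not cover $Q$-aggregation. It shows that when $\Pi$ is large, attaining $d/m$ requires some such departure from \eqref{eq:est}, or else a nonconvex penalty.

\subsection{Open Questions}

We have not found the sharp convex rate for the probit link or for Poisson observations. We also do not know whether a penalty computable in polynomial time can attain the middle regime, even for low-rank matrices.

\appendix

\subsection{Proof of Theorem~\ref{thm:general}}\label{a:general}

Both constructions use the following two lemmas, which are proved in Appendix~\ref{a:lemmas}. The first is the optimality condition of semi-discrete transport \cite{AHA}.

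\begin{lem}\label{lem:price}
Let $S^1,\dots,S^J$ be integrable random variables, and let $\pi$ be a positive probability vector. There are numbers $h^1,\dots,h^J$ such that $\Pr\big(S^j-h^j=\max_l\{S^l-h^l\}\big)\ge\pi_j$ for every $j$.
\end{lem}

The second converts an event of exponentially small probability into a bound in expectation.

\begin{lem}\label{lem:offset}
Let $\xi_i=W_i\zeta_i$ for $i\in[N]$, where all the variables $W_i,\zeta_i$ are independent, $W_i\in[0,1]$ and $v_i=\E W_i^2>0$. Let $u^j\in\R^N$ and $t^j\in\R$ for $j\in[J]$, with $\|u^j\|_{\max}\le R$. Suppose that
\[
\Pr\Big(\max_j\{\langle\xi,u^j\rangle-t^j\}\le g\Big)\ge e^{-L}.
\]
Then, for $0<\beta\le1/(10R)$,
\[
\E\max_\theta\Big\{\frac14\langle\xi,u^\theta\rangle-t^\theta-\frac{5\beta}4\sum_iv_i(u_i^\theta)^2\Big\}\le g+\frac L\beta .
\]
\end{lem}

Write $\cX=\{\bX^1,\dots,\bX^J\}$ and $\xi_i=\delta_i\zeta_i$. Apply Lemma~\ref{lem:price} with $S^j=\langle\xi,\bX^j\rangle$ and $\pi_j\propto e^{-\pen(\bX^j)}$. Define
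\[
\Omega_0(\bZ)=\min\{h^\theta:\bX^\theta=\bZ\},
\]
with $\min\emptyset=+\infty$. This is a polyhedral convex function.

Fix a candidate $\bX$, with price $h$. Let $R$ be the length of $I$. By \eqref{eq:reg} and Jensen's inequality, $\E\Lambda\le b$, and hence $\kappa R^2\le bR$. So $\beta=\kappa/(40b)$ is admissible in Lemma~\ref{lem:offset}. Take $u^j=\bX^j-\bX$, $t^j=h^j-h$ and $g=0$ there, and multiply by $8b$. This gives
\begin{equation}\label{eq:linear}
\E\max_\theta\big\{2b\langle\xi,u^\theta\rangle-P(\theta)\big\}\le\frac{320\,b^2}{\kappa}\pen(\bX),
\qquad P(\theta)=8b(h^\theta-h)+\frac{\kappa\gamma}4\|u^\theta\|_F^2 .
\end{equation}

Let $\psi_i(\theta)=\delta_i[\ell(Y_i,X_i^\theta)-\ell(Y_i,X_i)]$. Write $\widehat\bX=\bX^{\hat\theta}$ with $\Omega_0(\widehat\bX)=h^{\hat\theta}$. Optimality gives $\sum_i\psi_i(\hat\theta)+8b(h^{\hat\theta}-h)\le0$. For fixed $\theta$ we have $\sum_i\E\psi_i(\theta)=\gamma[\D(\bX^*\|\bX^\theta)-\D(\bX^*\|\bX)]$. Therefore
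\begin{equation}\label{eq:basic}
\gamma\Big[\D(\bX^*\|\widehat\bX)-\D(\bX^*\|\bX)-\frac\kappa4\|\widehat\bX-\bX\|_F^2\Big]\le\max_\theta\Big\{\sum_i\big(\E\psi_i(\theta)-\psi_i(\theta)\big)-P(\theta)\Big\}.
\end{equation}
By symmetrization, the expectation of the right side is at most $\E\max_\theta\{2\sum_i\epsilon_i\psi_i(\theta)-P(\theta)\}$.

We use the contraction inequality in the form given in \cite{MZ}. If $|g_i(\theta)-g_i(\theta')|\le|\tilde g_i(\theta)-\tilde g_i(\theta')|$ for all $i,\theta,\theta'$, then $\E\max_\theta\{\sum_i\epsilon_ig_i-P\}\le\E\max_\theta\{\sum_i\epsilon_i\tilde g_i-P\}$. Conditionally on the data, this lets us replace $\psi_i(\theta)$ by $\delta_i\Lambda(Y_i)u_i^\theta$.

The inequality $x_+\le be^{x/b-1}$ gives $\E(\Lambda(Y_i)-t)_+\le be^{-t/b}=\E(b|\zeta_i|-t)_+$. Thus $\epsilon_i\Lambda(Y_i)\preceq b\zeta_i$, and \eqref{eq:linear} bounds the expectation of \eqref{eq:basic}. Finally, \eqref{eq:reg} gives
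\[
\frac\kappa4\|\widehat\bX-\bX\|_F^2\le\frac12\D(\bX^*\|\widehat\bX)+\frac12\D(\bX^*\|\bX).
\]
Rearranging and dividing by $m=\gamma N$ proves the theorem. \qed

\subsection{Proofs of Corollaries~\ref{cor:gauss}--\ref{cor:poi}}\label{a:cors}

Round the entries of both factors toward zero to multiples of $n^{-7}$, and clip their product to $I$. This changes each entry of a matrix in $\cF(r,s)$ by at most $r(\Amax+1)n^{-7}\le N^{-2}$. Let $\cX$ be the set of all the clipped products obtained in this way.

An entry of $\bD$ has at most $n^9$ possible values. A nonzero entry of $\bA$, together with its location, has at most $n^{11}$. Hence there are at most $n^{9n_1r+11t}$ rounded pairs with $\|\bA\|_0=t$. The choice $\pen(\bX)=12(n_1r+t)\log n$, with the smallest possible $t$, therefore satisfies the summability condition. Since $\D(x\|x')\le b|x-x'|$, Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:sparse}
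\frac{\kappa\,\E\|\widehat\bX-\bX^*\|_F^2}{N}\le\frac{\E\,\D(\bX^*\|\widehat\bX)}N\le C\,\frac{b^2}\kappa\,\frac{d\log n}m\qquad\text{whenever }b\ge\kappa .
\end{equation}
It remains to check \eqref{eq:reg} in each model.

For Gaussian noise, take $\Lambda(y)=(|y|+\Xmax)/\sigma^2$, $b=4(\sigma+\Xmax)/\sigma^2$ and $\kappa=1/(2\sigma^2)$. Then $\Lambda/b\le|G|/4+1/2$ with $G$ standard normal, and $\E e^{|G|/4}\le e^{1/2}$.

For Laplace noise, take $\Lambda=b=\tau$. With $t=\tau|x-x'|$, the divergence is $t-1+e^{-t}\ge t^2/(2+t)$. So we may take $\kappa=\tau^2/(2+2\tau\Xmax)$.

For Poisson data, take $\Lambda(y)=(y+\Xmax)/\Xmin$ and $b=4\Xmax/\Xmin$. The Poisson moment generating function gives $\E e^{\Lambda/b}\le e^{3/4}$. The divergence is $\int_x^{x'}(t-x)t^{-1}dt$, so we may take $\kappa=1/(2\Xmax)$. \qed

\subsection{Proof of Theorem~\ref{thm:bit}}\label{a:bit}

Write $\alpha=\Xmax$ and $\cX=\{\bX^1,\dots,\bX^J\}$. The letter $K$ denotes a quantity $\alpha^C$ that may change from line to line but never depends on $\eta$. Since $\alpha\ge2$, it absorbs absolute constants. We take $0<\eta\le\alpha^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

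Let $V=F(1-F)=F'$. The function $\log\sqrt V$ is $\frac12$-Lipschitz, and $e^{-\alpha}/4\le V\le1/4$ on $I$. With $\vartheta=\arcsin\sqrt F$, we have $\vartheta'=\sqrt V/2$ and $\Hel(x,x')=2\sin(|\vartheta(x)-\vartheta(x')|/2)$. It follows that, on $I$,
\begin{equation}\label{eq:hell}
\frac15\Big(\int_x^{x'}\sqrt V\Big)^2\le\Hel^2(x,x')\le\frac14\Big(\int_x^{x'}\sqrt V\Big)^2,\qquad V(x)(x-x')^2\le K\,\Hel^2(x,x').
\end{equation}
In particular $\Hel(x,x')\le|x-x'|/4$. We compare variances using $\Delta(x,x')=(\sqrt{V(x)}-\sqrt{V(x')})^2$.

\subsubsection{The boxes}

For $x\in I$ and $y\in\{0,1\}$, put
\[
\lambda(x)=\log\frac{V(x)}{V(\alpha)}\in[0,\alpha],\qquad \omega=\eta\lambda V,\qquad \varphi_y=F^{-1}\big((1-\omega)F+\omega y\big).
\]
Thus $\varphi_y$ moves the fitted probability slightly toward the outcome $y$. Explicitly,
\[
\varphi_1(x)=x+\log\big(1+\eta\lambda(x)F(-x)^2\big)-\log(1-\omega(x)),\qquad\varphi_0(x)=-\varphi_1(-x).
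\]
Hence $\varphi_y(x)-x$ and its first two derivatives are bounded in magnitude by $K\eta\le1/4$. Also $\varphi_0(x)\le x\le\varphi_1(x)$. Both maps are increasing and fix $\pm\alpha$, so they take values in $I$. We need two further properties.

First, define
\[
a=(1-\omega)V,\qquad w=\varphi_1-\varphi_0=\log\Big(1+\frac{\eta\lambda}{(1-\omega)^2}\Big).
\]
These are functions of $V$ alone. Since $\omega$ increases with $V$, they satisfy
\[
\frac{da}{dV}=1-\eta V(2\lambda+1)\ge\frac12,\qquad\frac{dw}{dV}\ge\frac{\eta/V}{(1-\omega)^2+\eta\lambda}\ge\frac\eta{2V}.
\]
Let $\chi(x)=\int_{V(\alpha)}^{V(x)}a\,\frac{dw}{dV}\,dV$. Then, for $x^*,x\in I$,
\begin{equation}\label{eq:breg}
\chi(x)-\chi(x^*)-a(x^*)\big(w(x)-w(x^*)\big)\ge\frac\eta4\int_{V(x^*)}^{V(x)}\frac{t-V(x^*)}t\,dt\ge\frac\eta4\Delta(x^*,x).
\end{equation}
The last step uses $\log z\le2(\sqrt z-1)$.

Second, let $\varrho(x^*)\in[3/4,5/4]$ be the slope of the chord of $\varphi_y$ between $-x^*$ and $x^*$, or the derivative if $x^*=0$. By symmetry it is the same for both values of $y$. The error formula for linear interpolation gives
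\begin{equation}\label{eq:interp}
\varphi_y(x)-\varphi_y(x^*)=\varrho(x^*)(x-x^*)+R_y(x^*,x),\qquad|R_y(x^*,x)|\le K\eta\,|x^2-x^{*2}| .
\end{equation}
The derivative of $\log\sqrt V$ with respect to $x^2$ is $-\tanh(x/2)/(4x)\le-1/(6\alpha)$. Also $|t|\le\alpha|e^t-1|$ for $|t|\le\alpha/2$. Together these give $V(x^*)(x^2-x^{*2})^2\le36\alpha^4\Delta(x^*,x)$. Consequently
\begin{equation}\label{eq:rem}
|R_y|\le1,\qquad V(x^*)R_y(x^*,x)^2\le K\eta^2\Delta(x^*,x).
\end{equation}

\subsubsection{The penalty}

Let $U_i$ be independent and uniform on $(0,1)$. Give each candidate its own reference noise,
\[
\xi_i^j=\delta_i\zeta_i\min\{1,V(X_i^j)/U_i\}.
\]
Let $h^j$ be the prices from Lemma~\ref{lem:price} for $S^j=\langle\xi^j,\bX^j\rangle$ and $\pi_j=1/J$. Put $\chi^j=\sum_i\chi(X_i^j)$, $\Phi_y^j=\varphi_y(\bX^j)$ and $\nu=F(-\alpha)/(2N)$. Define
\begin{equation}\label{eq:penalty}
\Omega(\bZ)=\min_\theta\Big\{\gamma\chi^\theta+12h^\theta+\nu\sum_i|Z_i-X_i^\theta|\ :\ \Phi_0^\theta\le\bZ\le\Phi_1^\theta\Big\}.
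\end{equation}
This is a polyhedral convex function that does not depend on the data.

Let $\hat\theta$ attain \eqref{eq:penalty} at $\widehat\bX$. Every observed loss is monotone on $I$, with slope larger than $\nu$ in magnitude. Therefore
\begin{equation}\label{eq:form}
\widehat X_i=(\Phi_{Y_i}^{\hat\theta})_i\ \text{ for }i\in\cS,\qquad\widehat X_i=X_i^{\hat\theta}\ \text{ for }i\notin\cS .
\end{equation}

Fix $\bX^*\in\cX$, and mark the quantities attached to this candidate with a star. Write $V_i=V(X_i^*)$, $\varrho_i=\varrho(X_i^*)$, $Z_i^*=\varphi_{Y_i}(X_i^*)$, $u^j=\bX^j-\bX^*$ and $\Delta^j=\sum_i\Delta(X_i^*,X_i^j)$. The residual
\[
e_i=\delta_i\big(Y_i-F(Z_i^*)\big)=\delta_i\big(1-\omega(X_i^*)\big)\big(Y_i-F(X_i^*)\big)
\]
has mean zero. A direct computation and \eqref{eq:interp} give
\[
\E\,e_iR_{Y_i}(X_i^*,x)=\E\,e_i\big(\varphi_{Y_i}(x)-Z_i^*\big)=\gamma\,a(X_i^*)\big(w(x)-w(X_i^*)\big).
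\]
Let $T^j$ be the sum $\sum_ie_iR_{Y_i}(X_i^*,X_i^j)$ minus its expectation.

Compare $\widehat\bX$ with the matrix equal to $Z_i^*$ on $\cS$ and to $X_i^*$ elsewhere. The penalty of that matrix is at most $\gamma\chi^*+12h^*+1$. We use the identity $\ell(y,z)-\ell(y,z')=\D(z'\|z)-(y-F(z'))(z-z')$, followed by \eqref{eq:interp} and \eqref{eq:breg}. The result is
\begin{equation}\label{eq:bitbasic}
\sum_{i\in\cS}\D(Z_i^*\|\widehat X_i)+\frac{\eta\gamma}4\Delta^{\hat\theta}\le\sum_i\varrho_ie_iu_i^{\hat\theta}-12(h^{\hat\theta}-h^*)+T^{\hat\theta}+1 .
\end{equation}

\subsubsection{Bounding the noise}

We repeatedly use the fact that $\E\max_{j\le J}Q^j\le\log J$ whenever $\E e^{Q^j}\le1$ for every $j$.

The summands of $T^j$ are independent, centered and bounded by $2$. By \eqref{eq:rem}, their total variance is at most $K\eta^2\gamma\Delta^j\le\eta\gamma\Delta^j/8$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E e^{T^j/2}\le e^{\eta\gamma\Delta^j/32}$. Thus
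\begin{equation}\label{eq:T}
\E\max_j\Big\{T^j-\frac{\eta\gamma}{16}\Delta^j\Big\}\le2L .
\end{equation}

Next, let $Q^j=\langle\xi^*-\xi^j,\bX^j\rangle$. The derivative of $v\mapsto\min\{1,v/U_i\}$ has $L^2$ norm at most $v^{-1/2}$. Hence
\[
\E\big(\min\{1,v/U_i\}-\min\{1,v'/U_i\}\big)^2\le4(\sqrt v-\sqrt{v'})^2 .
\]
For $|t|\le1/2$ we have $\E e^{t\zeta_i}\le1+2t^2$. So $\E e^{tQ^j}\le\exp(8t^2\alpha^2\gamma\Delta^j)$ for $0<t\le1/(2\alpha)$. Take $t=\eta/(1536\alpha^2)$. By Markov's inequality and a union bound, with probability at least $1-1/(4J)$,
\[
Q^j\le\frac{\eta\gamma}{192}\Delta^j+\frac{2L}t\qquad\text{for all }j.
\]
By the choice of prices, with probability at least $1/J$ we also have $\langle\xi^*,u^j\rangle-(h^j-h^*)\le Q^j$ for all $j$. Both events hold with probability at least $1/(2J)=e^{-L}$.

We can therefore apply Lemma~\ref{lem:offset} to $\xi^*$, with $t^j=h^j-h^*+\eta\gamma\Delta^j/192$, $g=2L/t$ and $v_i\le2\gamma V_i$. To pass to the actual noise, let $Y_i'$ be an independent copy of $Y_i$. Then
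\[
Y_i-\E Y_i\ \preceq\ Y_i-Y_i'\ \stackrel d=\ \epsilon_i\mathbf 1\{U_i\le2V_i\}\ \preceq\ 2\zeta_i\min\{1,V_i/U_i\}.
\]
Hence $\varrho_ie_i\preceq3\xi_i^*$. Multiplying the conclusion of the lemma by $12$ gives, for $0<\beta\le1/(20\alpha)$,
\begin{equation}\label{eq:transport}
\E\max_\theta\Big\{\sum_i\varrho_ie_iu_i^\theta-12(h^\theta-h^*)-\frac{\eta\gamma}{16}\Delta^\theta-30\beta\gamma\sum_iV_i(u_i^\theta)^2\Big\}\le\frac{KL}\eta+\frac{12L}\beta .
\end{equation}
Combining \eqref{eq:bitbasic}--\eqref{eq:transport} with \eqref{eq:hell}, we obtain
\begin{equation}\label{eq:insample}
\E\sum_{i\in\cS}\D(Z_i^*\|\widehat X_i)+\frac{\eta\gamma}8\,\E\Delta^{\hat\theta}\le K\beta\gamma\,\E\,\Hel^2(\bX^*,\bX^{\hat\theta})+\frac{KL}\eta+\frac{12L}\beta .
\end{equation}

\subsubsection{From observed entries to all entries}

Put $g_i(\theta)=\Hel(X_i^*,X_i^\theta)$. We first claim that, for $i\in\cS$,
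\begin{equation}\label{eq:point}
g_i(\hat\theta)^2\le C\,\D(Z_i^*\|\widehat X_i)+K\eta^2\sum_j\hat\theta_j\Delta(X_i^*,X_i^j).
\end{equation}
Recall that $|Z_i^*-X_i^*|$ and $|\widehat X_i-X_i^{\hat\theta}|$ are at most $1/4$. There are two cases.

If $|u_i^{\hat\theta}|>1$, the interval between $Z_i^*$ and $\widehat X_i$ has length at least $1/2$. Moving its endpoints by $1/4$ changes the integral of $\sqrt V$ by at most a constant factor. So \eqref{eq:point} follows from \eqref{eq:hell}.

If $|u_i^{\hat\theta}|\le1$, then $V$ is within a constant factor of $V_i$ between all four points. By \eqref{eq:interp},
\[
\varrho_iu_i^{\hat\theta}=\widehat X_i-Z_i^*-\sum_j\hat\theta_jR_{Y_i}(X_i^*,X_i^j).
\]
Now \eqref{eq:point} follows from \eqref{eq:hell}, \eqref{eq:rem} and Jensen's inequality.

Since $\E e^{\delta_iz}\le e^{2\gamma z}$ for $z\in[0,1]$, we have $\E\max_j\{\sum_{i\in\cS}\Delta(X_i^*,X_i^j)-2\gamma\Delta^j\}\le L$. Sum \eqref{eq:point} over $\cS$, and use $K\eta\le1$ and \eqref{eq:insample}. This yields
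\begin{equation}\label{eq:obs}
\E\sum_{i\in\cS}g_i(\hat\theta)^2\le K\beta\gamma\,\E\,\Hel^2(\bX^*,\bX^{\hat\theta})+\frac{KL}\eta+\frac{CL}\beta .
\end{equation}

We next show that
\begin{equation}\label{eq:iso}
\E\max_\theta\Big\{\gamma\sum_ig_i(\theta)^2-43\sum_{i\in\cS}g_i(\theta)^2\Big\}\le KL\log^2(2N).
\end{equation}
Fix $t\in(0,1]$ and let $q=\lceil2\alpha^2t^{-2}\log(4N)\rceil$. Sampling from $\theta$ and using Hoeffding's inequality shows that $\|\bX^\theta-\bZ\|_{\max}\le t$ for some average $\bZ$ of $q$ candidates. There are at most $J^q$ such averages. The set $E_\bZ=\{i:\Hel(X_i^*,Z_i)\ge3t/4\}$ satisfies
\[
\{i:g_i(\theta)\ge t\}\subset E_\bZ\subset\{i:g_i(\theta)\ge t/2\},\qquad\E e^{-|\cS\cap E_\bZ|}\le e^{-\gamma|E_\bZ|/2}.
\]
It follows that
\[
\E\max_\theta\Big\{\gamma\,\#\{i:g_i(\theta)\ge t\}-2\,\#\{i\in\cS:g_i(\theta)\ge t/2\}\Big\}\le2qL .
\]
Multiply by $4t^2$ and sum over $t=2^{-l}$ with $0\le l\le\lceil\log_2N\rceil$. For $g\in[0,\sqrt2]$ we have $g^2\le N^{-2}+4\sum_tt^2\mathbf 1\{g\ge t\}$ and $\sum_tt^2\mathbf 1\{g\ge t/2\}\le16g^2/3$. This proves \eqref{eq:iso}.

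\subsubsection{Conclusion}

Combine \eqref{eq:obs} and \eqref{eq:iso}. Take $\beta$ to be a fixed negative power of $\alpha$, small enough to absorb the first term on the right of \eqref{eq:obs}. Then
\[
\gamma\,\E\,\Hel^2(\bX^*,\bX^{\hat\theta})\le KL\big(\eta^{-1}+\log^2(2N)\big).
\]
By \eqref{eq:form}, $\Hel^2(\bX^{\hat\theta},\widehat\bX)\le K\eta^2|\cS|$. Hence
\[
\frac{\E\,\Hel^2(\bX^*,\widehat\bX)}N\le K\Big\{\frac{L\log^2(2N)}m+\frac L{m\eta}+\gamma\eta^2\Big\}.
\]
The choice $\eta=\alpha^{-C_0}\min\{1,(L/(m\gamma))^{1/3}\}$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{a:upper}

The logistic likelihood is regular with $b=1$ and $\kappa=e^{-\Xmax}/8$. So \eqref{eq:sparse} gives $\cR^{\rm cvx}\le Ce^{\Xmax}d\log n/m$.

For the other regimes, restrict the discretization of Appendix~\ref{a:cors} to $\|\bA\|_0\le s$. Then $\log(2|\cX|)\le12d\log n$. Replacing the truth by a candidate within $N^{-2}$ changes the law of the data by at most $1/N$ in total variation. The normalized loss is bounded by $2$. Theorem~\ref{thm:bit} and the triangle inequality therefore give
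\[
\cR^{\rm cvx}\le\Xmax^C(\log n)^3\,\frac dm\Big\{1+\Big(\frac{m^2}{Nd}\Big)^{1/3}\Big\}.
\]
The smaller of these two bounds proves the upper bound in \eqref{eq:main}.

For $\cR^*$ we use \cite[Lemma~A.1]{SJHG} with equal code lengths. It implies that, if all entry-wise divergences are at most $M$, then maximum likelihood over $\cX$ has normalized squared Hellinger error at most
\[
\frac{3\min_{\bX\in\cX}\D(\bX^*\|\bX)}{N}+\frac{C(1+M)\log(2m|\cX|)}{m}.
\]
Here we may take $M=2\Xmax$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{a:lower}

Put $\alpha=\Xmax$, $k=\lfloor s/n_2\rfloor$ and $d_0=\max\{n_1r,kn_2\}$. Then $d/3\le d_0\le d$.

\subsubsection{Groups and blocks}

Let $b$ be a positive integer with $G=\lfloor N/(d_0b)\rfloor\ge1$. We form $G$ disjoint \emph{groups} of entries, each consisting of $d_0$ \emph{blocks} of size $b$.

If $d_0=n_1r$, a group occupies $rb$ columns, split into $r$ sets of size $b$. A block is the intersection of one such set with one row. Otherwise a group occupies $kb$ rows, split into $k$ sets of size $b$. A block is then the intersection of one such set with one column.

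Any matrix in $I^N$ that is supported on one group and constant on its blocks belongs to $\cF(r,s)$. In the first case, $\bD$ holds the block values divided by $\alpha$, and the rows of $\bA$ are $\alpha$ times indicator vectors. Then $\|\bA\|_0=rb\le n_2\le s$. In the second case, $k$ columns of $\bD$ are indicator vectors and $\bA$ holds the block values. Then $\|\bA\|_0\le kn_2\le s$.

\subsubsection{All estimators}

Take $b=\lceil1/\gamma\rceil$, which is allowed because $m\ge2d$. Give the blocks of one group independent uniform values in $\{-1,1\}$. Under the two values, the data in a block can be coupled to agree with probability at least $(1-\gamma/2)^b\ge1/4$. Also $\Hel^2(1,z)+\Hel^2(-1,z)\ge c$ for every $z$. Summing over blocks gives
\begin{equation}\label{eq:assouad}
\cR^{\rm cvx}\ge\cR^*\ge c\,d/m .
\end{equation}

\subsubsection{Convex penalties}

Set
\[
t=\min\Big\{\frac{e^\alpha}{200\alpha},\ \Big(\frac{\gamma m}{2d}\Big)^{1/3}\Big\}.
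\]
If $t<1$, then $\Pi\le200\alpha$ and \eqref{eq:assouad} suffices. So assume $t\ge1$. Take $b=\lceil t^2/\gamma\rceil$ and $B=\gamma b\in[t^2,2t^2]$. Then $d_0B\le m$, so $G\ge m/(2d_0B)$.

Fix an estimator \eqref{eq:est} with a convex penalty, and let $\cR$ be its risk. We run it on two coupled data sets.

Draw $(\cS,\bY)$ with truth zero, and call the estimate $\bZ$. Choose a fixed group $\cG$ with $\E\sum_{i\in\cG}\Hel^2(0,Z_i)\le N\cR/G$. Since $|F(z)-1/2|\le\Hel(0,z)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:E0}
E_0:=\E\sum_{i\in\cG\cap\cS}|F(Z_i)-\tfrac12|\le\sqrt{d_0BN\cR/G}.
\end{equation}

For each block of $\cG$, let $T=\sum_{i\in\text{block}}\delta_i(2Y_i-1)$. Let $\Sigma_i$ be the sign of $T$ for the block containing $i$, with ties broken by a fair coin. The block signs are uniform, and they are independent of $\cS$ and of the data outside $\cG$. Define $\bX'\in\cF(r,s)$ by $X_i'=\alpha\Sigma_i$ on $\cG$ and $X_i'=0$ elsewhere.

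Obtain $\bY'$ from $\bY$ by redrawing the observations in $\cG$ according to $\bX'$. Given $\Sigma$, the pair $(\cS,\bY')$ has the law of data generated from $\bX'$. Call the new estimate $\bZ'$.

For $i\in\cG$, the unlikely outcome under $\bX'$ has probability $p_0=F(-\alpha)\le e^{-\alpha}$. Its fitted probability is $q_i=F(-\Sigma_iZ_i')$. We claim that
\begin{equation}\label{eq:E1}
E_1:=\E\sum_{i\in\cG\cap\cS}q_i\le3d_0Bp_0+2m\cR .
\end{equation}
To see this, fix $\Sigma$ and the second data set at all entries other than $i$. Observing the likely outcome at $i$ adds a strictly increasing function of $q_i$ to the objective. Observing the unlikely outcome adds a strictly decreasing one. The penalty is unchanged. So among the three possibilities (likely, unobserved, unlikely), the fitted $q_i$ is smallest in the first. It follows that $\E\delta_iq_i\le\gamma(p_0+\E q_i)$. Since $q_i\le2p_0+2\Hel^2(X_i',Z_i')$, summing over $\cG$ proves \eqref{eq:E1}.

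Now we use convexity. Adding the first-order optimality inequalities for $\bZ$ and $\bZ'$ cancels the penalty and gives
\[
\sum_{i\in\cS}\Big[\big(Y_i-F(Z_i)\big)-\big(Y_i'-F(Z_i')\big)\Big](Z_i'-Z_i)\le0 .
\]
Outside $\cG$ we have $Y_i=Y_i'$, so those terms are nonnegative and may be dropped. Rearranging,
\begin{equation}\label{eq:mono}
\sum_{i\in\cG\cap\cS}(Y_i-\tfrac12)Z_i'\le\sum_{i\in\cG\cap\cS}\Big[\big(F(Z_i)-\tfrac12\big)Z_i'+\big(Y_i-F(Z_i)\big)Z_i+\big(Y_i'-F(Z_i')\big)(Z_i'-Z_i)\Big].
\end{equation}
On $I$ we have $|z|\le3\alpha|F(z)-1/2|$. Also, $|Y_i'-F(Z_i')|$ is at most $q_i$ plus the indicator of the unlikely outcome. So the right side of \eqref{eq:mono} has expectation at most $4\alpha E_0+2\alpha(d_0Bp_0+E_1)$.

For the left side, condition on $(\cS,\Sigma,\bY')$, which determines $\bZ'$. By symmetry within a block, $2Y_i-1$ has conditional mean $\mu_i\Sigma_i$ with $\mu_i\in[0,1]$. The sum of the $\mu_i$ over the observed entries of a block is $\E[\,|T|\mid\cS]$. We have $\E T^2=B$ and $\E T^4\le4B^2$, so H\"older's inequality gives $\E|T|\ge\sqrt B/2$. Moreover $\Sigma_iZ_i'\ge1-6\alpha q_i$, because $q_i>1/4$ whenever $\Sigma_iZ_i'<1$. The left side of \eqref{eq:mono} therefore has expectation at least $d_0\sqrt B/4-3\alpha E_1$.

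Inserting \eqref{eq:E0} and \eqref{eq:E1}, we find
\[
\frac{d_0\sqrt B}4\le4\alpha\sqrt{\frac{d_0BN\cR}G}+10\alpha m\cR+17\alpha d_0Bp_0 .
\]
By the choice of $t$, the last term is at most $d_0\sqrt B/8$. So one of the other two terms is at least $d_0\sqrt B/16$. That is,
\[
\cR\ge\frac{c}{\alpha^2}\min\Big\{\frac\gamma B,\ \frac{d\sqrt B}m\Big\}.
\]
Since $t^2\le B\le2t^2$ and $\gamma\ge2dt^3/m$, both terms in the minimum are at least $td/m$. Finally $t\ge\Pi/(200\alpha)$, which proves the lower bound in \eqref{eq:main}. \qed

\subsection{Proofs of Lemmas~\ref{lem:price} and~\ref{lem:offset}}\label{a:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:price}}

Consider the continuous function $\Psi(h)=\E\max_l\{S^l-h^l\}+\sum_l\pi_lh^l$. It is unchanged when a constant is added to all coordinates. On the set $\min_lh^l=0$ it is at least $\min_l\E S^l+\sum_l\pi_lh^l$. Hence it has a global minimizer.

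At a minimizer, the one-sided derivative in the direction of decreasing $h^j$ is nonnegative. By dominated convergence this derivative is $\Pr(S^j-h^j=\max_l\{S^l-h^l\})-\pi_j$. \qed

\subsubsection{Proof of Lemma~\ref{lem:offset}}

We show that every convex $f:\R^N\to\R$ that is $\frac1{10}$-Lipschitz in each coordinate satisfies
\begin{equation}\label{eq:tau}
\E\inf_{z\in\R^N}\Big\{f\Big(\frac\xi4+z\Big)+\sum_i\frac{z_i^2}{5v_i}\Big\}\le-\log\E e^{-f(\xi)} .
\end{equation}

First let $N=1$. We may assume $f(0)=0$. Write $f(x)=\sigma x+f_0(x)$, where $\sigma$ is a subgradient at zero. Then $|\sigma|\le1/10$, and $f_0$ is convex and nonnegative with $f_0(0)=0$. Put $a=10/11$ and $M=\E f_0(a\xi)$. From the Laplace density,
\[
\E e^{-\sigma\xi}=\E\frac1{1-\sigma^2W^2}\le1+\frac{100}{99}v\sigma^2,\qquad
\E\big[e^{-\sigma\xi}-e^{-f(\xi)}\big]\ge\E\big[f_0(\xi)e^{-|\zeta|/10}\big]=aM .
\]
Thus $-\log\E e^{-f(\xi)}\ge aM-\frac{100}{99}v\sigma^2$.

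On the left of \eqref{eq:tau}, choose the deterministic shift $z=-5v\sigma/2$. Convexity gives
\[
\E f\Big(\frac\xi4+z\Big)+\frac{z^2}{5v}\le-\frac54v\sigma^2+\frac12\E f_0\Big(\frac\xi2\Big)+\frac12f_0(2z).
\]
Here $\E f_0(\xi/2)\le M/(2a)$. Jensen's inequality, given the sign of $\zeta$, shows that $f_0(\pm a\E W)\le2M$. Since $|2z|\le v/2\le\E W/2$, it follows that $f_0(2z)\le M/a$. The last display is therefore at most $3M/(4a)-\frac54v\sigma^2$. Because $a^2\ge3/4$, this proves \eqref{eq:tau} for $N=1$.

For general $N$, let $\xi'$ and $z'$ denote the last $N-1$ coordinates, and define
\[
f_1(x)=\E\inf_{z'}\Big\{f\Big(x,\frac{\xi'}4+z'\Big)+\sum_{i\ge2}\frac{z_i^2}{5v_i}\Big\}.
\]
This function is convex and $\frac1{10}$-Lipschitz. By the one-dimensional case, the left side of \eqref{eq:tau} is at most $-\log\E e^{-f_1(\xi_1)}$. By induction, $e^{-f_1(x)}\ge\E e^{-f(x,\xi')}$. This proves \eqref{eq:tau}.

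Finally, take $f(x)=\beta\max_\theta\{\langle x,u^\theta\rangle-t^\theta\}$. By hypothesis, the right side of \eqref{eq:tau} is at most $\beta g+L$. On the left, exchanging the infimum and the maximum can only lower the value, and
\[
\inf_z\Big\{\beta\langle z,u^\theta\rangle+\sum_i\frac{z_i^2}{5v_i}\Big\}=-\frac{5\beta^2}4\sum_iv_i(u_i^\theta)^2 .
\]
Dividing by $\beta$ completes the proof. \qed

\end{document}
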